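\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Combinatorial Pure Exploration with Full-Bandit Feedback:\\ Nearly Tight Bounds for Oracle-Efficient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial pure exploration with full-bandit feedback (CPE-BL). A learner accesses an action set $\cX\subseteq\{0,1\}^d$ through a linear maximization oracle and must identify the best action from noisy total rewards. Any algorithm with error probability $\delta$ needs about $\rho^*\ln(1/\delta)$ samples, where $\rho^*$ depends on the instance, but the general algorithms that approach this bound enumerate $\cX$. We give a polynomial-time algorithm that, on every instance, is within a factor $\min\{d,\ln^2|\cX|\}$ of the bound, up to logarithmic factors and an additive rounding cost. It also improves the gap-dependent guarantee of Du, Kuroki and Chen. Their conditioning factor, which is at least $d$ and can be exponential in $d$, disappears when $\delta\ge1/\mathrm{poly}(d)$. We then prove that both guarantees are optimal in the worst case, up to polylogarithmic factors, among algorithms that make polynomially many oracle calls. In particular, no such algorithm is instance-optimal. The upper and lower bounds extend to the whole trade-off between oracle calls and samples.
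\end{abstract}

\section{Introduction}

In best arm identification, a learner samples actions until it can name the best one with a prescribed confidence. When the actions are paths, matchings or spanning trees, there are exponentially many of them, and often only the total reward of a chosen action is visible. This is \emph{combinatorial pure exploration with full-bandit linear feedback} (CPE-BL) \citep{Kuroki,Du}.

If computation is free, CPE-BL is a linear bandit problem, and its sample complexity at high confidence is governed by a single quantity $\rho^*$ \citep{Fiez}. Much less is known in polynomial time. For general action sets, the best guarantee we know of is that of \textsf{PolyALBA} \citep[Theorem~1]{Du}; see Table~\ref{tab}. It exceeds the bound of the exponential-time algorithm \textsf{ALBA} \citep{Tao} by a conditioning factor $\alpha^2\ge d$ in one term, and it was shown to approach $\rho^*$ only on a special family of instances. \citet{Du} asked for a lower bound for polynomial-time algorithms, and whether an efficient algorithm can be optimal on every instance.

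\begin{table}[t]
\centering
\caption{Results for general action sets at unit noise level. Here $\kappa=1+\ln|\cX|/\ln d$, $\alpha^2\ge d$, and $\gamma^*$ is a squared Gaussian width. $\tilde O$ hides iterated logarithms and additive rounding costs. The last row is a worst-case bound.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|}\hline
Algorithm & Sample complexity & Computation\\\hline
\textbf{\textsf{OracleGW} (Theorem~\ref{thm:ub})} & $\tilde O\big((\sum_{i=2}^d\Delta_i^{-2}+\kappa d\,\Delta_{d+1}^{-2})\ln\frac d\delta\big)$ & $\mathrm{poly}(d)$\\
 & and $\tilde O\big(\min\{\kappa^2,d\}\,\rho^*\ln d\,\ln\frac d\delta\big)$ & \\\hline
\textsf{PolyALBA} \citep{Du} & $\tilde O\big((\sum_{i=2}^{\lfloor d/2\rfloor}\Delta_i^{-2}+\alpha^2d\,\Delta_{d+1}^{-2})\ln\frac{|\cX|}\delta\big)$ & $\mathrm{poly}(d)$\\\hline
\textsf{ALBA} \citep{Tao} & $\tilde O\big(\sum_{i=2}^d\Delta_i^{-2}\ln\frac{|\cX|}\delta\big)$ & $\Omega(|\cX|)$\\\hline
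\textsf{RAGE} \citep{Fiez} & $\tilde O\big(\rho^*\ln\frac{|\cX|}\delta\,\ln\frac1{\Delta_{\min}}\big)$ & $\Omega(|\cX|)$\\\hline
\textsf{Peace} \citep{Katz} & $\tilde O\big((\gamma^*+\rho^*\ln\frac1\delta)\ln\frac d{\Delta_{\min}}\big)$ & $\Omega(|\cX|)$\\\hline
Lower bound \citep{Fiez} & $\Omega\big(\rho^*\ln\frac1\delta\big)$ & unlimited\\\hline
\textbf{Lower bound (Theorem~\ref{thm:lb})} & $\Omega\big(\min\{\kappa^2,d\}\,\rho^*\ln\frac1\delta\,/\ln^5d\big)$ & $\mathrm{poly}(d)$ oracle calls\\\hline
\end{tabular}}
\end{table}

In this paper, we improve their theorem and answer both questions for algorithms that access $\cX$ through a maximization oracle. Our contributions are:
(a) a polynomial-time algorithm whose gap-dependent bound improves that of \textsf{PolyALBA}, and matches that of \textsf{ALBA} when $\delta\ge1/\mathrm{poly}(d)$;
(b) a proof that the same algorithm loses at most a factor $\min\{d,\ln^2|\cX|\}$ against $\rho^*$ on every instance, up to logarithmic factors and rounding; and
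(c) a lower bound showing that neither guarantee can be improved in the worst case by more than polylogarithmic factors.

The results are theoretical, and the polynomial in our running time has a large degree. All proofs are in the appendix.

\subsection{State-of-the-art Related Work}

For CPE-BL, \citet{Kuroki} give a static polynomial-time algorithm and \citet{Du} an adaptive one. Using a barycentric spanner \citep{AK} in \textsf{PolyALBA} would remove its dependence on conditioning, but would leave a term $d^2\Delta_{d+1}^{-2}\ln(|\cX|/\delta)$. Our bound improves on this as well.

For linear bandits with an explicit action list, nearly or asymptotically optimal algorithms are known \citep{Fiez,Katz,Degenne,Jedra}. \citet{Li} use an oracle for the candidate answers, but keep a weight for every action that can be sampled. \citet{Maiti} characterize the minimax complexity of fixed designs by a Gaussian width, without computational restrictions. Oracle-efficient linear bandits have also been studied for regret \citep{HK,Wei}.

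When individual coordinates are observed, efficient and nearly optimal algorithms exist \citep{Chen,Katz,Wagenmaker}, and \citet{Tzeng} attain the exact high-confidence optimum for semi-bandits in polynomial time. The information matrices in those models are diagonal. Theorem~\ref{thm:lb} shows that full-bandit feedback behaves differently.

We borrow several ideas. The gap-weighted Gaussian width, its evaluation through the oracle, and the phase structure come from \citet{Katz}. Switching to an explicit list of near-optimal actions comes from \citet{Du}. Maximizing a norm by random directions, and hiding a random point from an oracle, go back at least to \citet{Brieden}. Our hard instances are Boolean analogues of a union of balls, a geometry that \citet{Maiti} use to separate adaptive from fixed designs. The main new ingredients are the design guarantee (Lemma~\ref{lem:design}), its combination with a counting bound (Lemma~\ref{lem:count}), and the construction in Section~\ref{sec:lb}.

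\section{Problem Statements}

\noindent\textbf{CPE-BL.}
The action set $\cX\subseteq\{0,1\}^d$ spans $\R^d$, where $d\ge2$. (Otherwise, keep a maximal set of coordinates that are linearly independent on its span.) Pulling $x$ returns $x^\top\theta$ plus independent, centered, $1$-sub-Gaussian noise. The vector $\theta$ is unknown and has a unique best action $x^*$. Let $\Delta(x)=(x^*-x)^\top\theta$, and sort these gaps as $0=\Delta_1<\Delta_2\le\cdots$. Put $\Delta_{\min}=\Delta_2$ and $\Delta_i=\infty$ for $i>|\cX|$. The learner knows a bound $B$ on all gaps. If $\|\theta\|_2\le L$ and $m=\max_x\|x\|_1$, one may take $B=\sqrt{2m}L$. An algorithm is \emph{$\delta$-correct} if it stops and returns $x^*$ with probability at least $1-\delta$.

\citet{Du} write the noise as $x^\top\eta$ with $\eta\in[-1,1]^d$. This is covered after dividing the rewards by $m$. Their theorem rests on the unit-noise estimates of \citet{Tao}, so we compare all bounds at unit noise level.

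\medskip\noindent\textbf{Oracle model.}
The learner accesses $\cX$ through $\mathsf{Oracle}(w)\in\argmax_{x\in\cX}w^\top x$, which breaks ties by an arbitrary fixed order. It may pull any action that the oracle has returned. A guessed action $x$ can be obtained with the single query $2x-\one$. We work with exact real computation, including Gaussian sampling and standard matrix operations.

\medskip\noindent\textbf{Notations.}
Let $\|v\|_A^2=v^\top Av$. Let $\triangle(D)$ be the set of distributions on $D$, let $M(\lambda)=\E_{x\sim\lambda}xx^\top$, and let $\triangle_+=\{\lambda\in\triangle(\cX):M(\lambda)\succ0\}$. Define
\[
\rho^*=\inf_{\lambda\in\triangle_+}\max_{x\ne x^*}\frac{\|x-x^*\|^2_{M(\lambda)^{-1}}}{\Delta(x)^2}.
\]
Under standard Gaussian noise, an algorithm that is $\delta$-correct for all $\theta$ needs at least $\rho^*\ln(1/(2.4\delta))$ samples in expectation \citep{Fiez}.

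An integer $Q\ge\max\{d,8\}$ sets the computational budget. Let $h$ be any number with $\ln|\cX|\le h\le d$; the algorithm does not need to know it. Put
\[
q=\ln Q,\qquad \kappa=1+\frac hq,\qquad \Gamma=\min\Big\{\kappa^2,\ 1+\frac{d\ln d}q\Big\}.
\]
Then $q\ge2$, $\kappa\le d$ and $\kappa\le2\Gamma$. All constants hidden in $O$, $\Omega$ and $\Theta$ in the theorems and proofs are absolute.

\section{An Oracle-Efficient Algorithm for CPE-BL}

This section presents the algorithm \textsf{OracleGW} and bounds its sample complexity in terms of both the gaps and $\rho^*$.

\subsection{Algorithm Procedure}

\noindent\textbf{Design objective.}
Each phase has an active set $\cA\subseteq\cX$ with $|\cA|\ge2$, an empirically best action $\hat x\in\cA$, empirical gaps $\hat\Delta(x)\ge0$ and an accuracy $\eps>0$. It must estimate $\theta$ along the vectors
\begin{equation}\label{eq:v}
v_x=\frac{x-\hat x}{\eps+\hat\Delta(x)},\qquad x\in\cA.
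\end{equation}
For nonempty $D\subseteq\cA$, $V\succ0$ and $\xi\sim N(0,V^{-1})$, define
\begin{align*}
\phi_D(\xi)&=\max_{x\in D}|v_x^\top\xi|^q, & f_D(V)&=\E\,\phi_D(\xi),\\
W_D(V)&=f_D(V)^{2/q}, & H_D(V)&=\E\big[\phi_D(\xi)(\xi\xi^\top-V^{-1})\big].
\end{align*}
We drop the subscript when $D=\cA$. The objective is $W$, and $H=-2\nabla f$. We use the $q$-th moment because it controls both the squared Gaussian width and $q$ times the largest variance, yet can be estimated from $Q^{O(1)}$ draws.

\medskip\noindent\textbf{Computing a design.}
\textsf{GreedyDesign} (Algorithm~\ref{alg:design}) starts from the uniform distribution $\lambda_0$ on a $2$-approximate barycentric spanner. With $V_0=M(\lambda_0)$, Proposition~\ref{prop:oracle} gives
\begin{equation}\label{eq:spanner}
xx^\top\preceq4d^2V_0\qquad\text{for all }x\in\cX.
\end{equation}
It then adds actions in small equal steps, as in the continuous greedy method \citep{CCPV}. The ideal step would maximize $x^\top Hx$ over $\cX$, which a linear oracle cannot do efficiently. We instead take the best of two kinds of candidates: actions that attain $\phi(\xi)$ for random $\xi$, and oracle answers to Gaussian queries with covariance close to $H$.

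To form the estimate $\hat H$, put $g_j=V^{1/2}\xi_j$ and take the entrywise median of means of the matrices $\phi(\xi_j)(g_jg_j^\top-I)$. Project the result onto the positive semidefinite cone in Frobenius norm, and multiply it by $V^{-1/2}$ on both sides.

\begin{algorithm}[t]
\caption{\textsf{GreedyDesign}}\label{alg:design}
\KwIn{$\cA$, $\hat x$, the map $x\mapsto v_x$, failure probability $\beta$}
$T\gets2\cdot10^5Qd^7$, \ $N\gets Q^{C_1}\lceil\ln(2/\beta)\rceil$, \ $V\gets V_0$\;
\For{$t=1,\dots,T$}{
Draw $\xi_1,\dots,\xi_N\sim N(0,V^{-1})$ and compute $y_j\in\argmax_{x\in\cA}|v_x^\top\xi_j|$\;
Form the estimate $\hat H\succeq0$ of $H(V)$\;
Draw $\zeta_1,\dots,\zeta_N\sim N(0,\hat H)$ and set $y_j'\gets\mathsf{Oracle}(\zeta_j)$\;
Let $x_t$ maximize $x^\top\hat Hx$ over $\{\hat x,y_1,\dots,y_N,y_1',\dots,y_N'\}$\;
$V\gets V+x_tx_t^\top/T$\;}
$\lambda\gets\frac12\lambda_0+\frac12\mathrm{Uniform}(x_1,\dots,x_T)$\;
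Estimate $f(M(\lambda))$ by a median of means $\hat f$ of $N$ fresh draws\;
\KwOut{$\lambda$ and $\hat W=(3\hat f/2)^{2/q}$}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsf{OracleGW}}\label{alg:main}
\KwIn{confidence $\delta$, gap bound $B$, budget $Q$}
$\hat\theta_0\gets0$, \ $\cA_{-1}\gets\cX$\;
\For{$r=0,1,2,\dots$}{
$\eps_r\gets2^{-r}B$, \ $\delta_r\gets\delta/(4(r+1)^2)$\;
$\hat x_r\gets\argmax_{x\in\cA_{r-1}}x^\top\hat\theta_r$, and let $\hat\Delta_r(x)=(\hat x_r-x)^\top\hat\theta_r$\;
Let $S_r=\{x\in\cA_{r-1}:\hat\Delta_r(x)\le\eps_r/2\}$\;
\lIf{$|S_r|=1$}{\Return $\hat x_r$}
$\cA_r\gets S_r$ if $|S_r|\le Q$, and $\cA_r\gets\cX$ otherwise\;
Define $v_x$ by \eqref{eq:v} from $\hat x_r,\hat\Delta_r,\eps_r$\;
$(\lambda,\hat W)\gets\textsf{GreedyDesign}(\cA_r,\hat x_r,v,\delta_r)$, \ $n_r\gets C_2\hat W(1+q^{-1}\ln(1/\delta_r))$\;
Sparsify $\lambda$ to $\lambda'$ by Proposition~\ref{prop:bss}, and pull each $x$ exactly $\lceil n_r\lambda'(x)\rceil$ times\;
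Let $\hat\theta_{r+1}$ be the least-squares estimate from these pulls\;}
\end{algorithm}

\medskip\noindent\textbf{Main algorithm.}
\textsf{OracleGW} (Algorithm~\ref{alg:main}) halves $\eps$ in every phase. Its active set is either $\cX$, held implicitly, or a list of at most $Q$ actions. The set $S_r$ is listed only when it is small, which is decided by computing the $Q+1$ empirically best actions. Both $C_1$ and $C_2$ are sufficiently large absolute constants.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:ub}
Let $R=\log_2(4B/\Delta_{\min})$ and $\ell=\ln(QR/\delta)$. With probability at least $1-\delta$, \textsf{OracleGW} returns $x^*$ after
\[
O\Bigg(\ell\cdot\min\Bigg\{\sum_{i=2}^d\frac1{\Delta_i^2}+\frac{\kappa d}{\Delta_{Q+1}^2},\ \ \Gamma\rho^*\ln d\Bigg\}+dR\Bigg)
\]
samples. On the same event it uses $Q^{O(1)}R\ell$ oracle calls and arithmetic operations, apart from summing the observed rewards.
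\end{theorem}

\noindent\textbf{Analysis of the statistical and computational efficiency.}
The proof rests on two lemmas. The first compares the computed design with a benchmark that may sample at full efficiency from the actions it has to evaluate, and at efficiency $1/\kappa$ from all of $\cX$.

\begin{lemma}\label{lem:design}
With probability at least $1-\beta$, \textsf{GreedyDesign} returns $\lambda$ and $\hat W$ such that $W(M(\lambda))\le\hat W\le200\,\overline W$, where
\[
\overline W=\max_{D:\ \hat x\in D\subseteq\cA}\ \ \inf_{\mu\in\triangle(D),\ \nu\in\triangle_+}W_D\big(M(\mu)+\kappa^{-1}M(\nu)\big).
\]
\end{lemma}

The reason for the full efficiency of $\mu$ is that actions which sampling fails to find contribute almost nothing to $W$ or to its gradient. We can therefore take $\mu$ to be G-optimal in the analysis without ever computing a G-optimal design. This yields the gap-dependent bound. Taking $\nu$ nearly optimal for $\rho^*$ yields the factor $\kappa^2$, which can be almost $d^2$. The second lemma uses the Boolean structure to cap the loss at $d$.

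\begin{lemma}\label{lem:count}
For every $t\ge0$, at most $(2d+1)^{4\rho^*t^2}$ actions have gap at most $t$. Moreover, $\rho^*\ge\Delta_{\min}^{-2}$.
\end{lemma}

\noindent\textbf{Comparison with earlier bounds.}
Take $Q=d\ge8$, $|\cX|>d$ and $h=\ln|\cX|$, and ignore iterated logarithms. The bound of \citet{Du} is at least of order
\[
c_0\Bigg(\sum_{i=2}^{\lfloor d/2\rfloor}\frac1{\Delta_i^2}+\frac{\alpha^2d}{\Delta_{d+1}^2}\Bigg)\ln\frac{|\cX|}\delta,
\qquad c_0=\max\{4L^2,3\},\quad\alpha^2=\frac{md}{\xi_{\min}}.
\]
Here $\xi_{\min}$ is the least eigenvalue of $\sum_ib_ib_i^\top$ for a basis $b_1,\dots,b_d\in\cX$. Taking the trace gives $\xi_{\min}\le m$, so $\alpha^2\ge d$. Boolean bases can have exponentially small $\xi_{\min}$ \citep{AV}.

The sums up to $d$ and up to $\lfloor d/2\rfloor$ agree within a constant factor. In this term, Theorem~\ref{thm:ub} replaces $\ln|\cX|$ by $\ln d$. In the coefficient of $d/\Delta_{d+1}^2$, it replaces
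\[
\alpha^2\ln|\cX|+\alpha^2\ln(1/\delta)\qquad\text{by}\qquad\ln|\cX|+\kappa\ln(1/\delta),
\]
where $\kappa=O(\min\{m,d/\ln d\})$. For $B=\sqrt{2m}L$, our additive term is $dR=O(d\ln d+L^2/\Delta_{\min}^2)$. The earlier bound dominates this too, because $\Delta_{d+1}^2\le2mL^2$.

For $\delta\ge1/\mathrm{poly}(d)$, our first bound is thus at most of the order of the bound for \textsf{ALBA}, apart from rounding. If also $\ln|\cX|=\Omega(d)$, our second bound is $O(\rho^*\ln|\cX|\ln^2d)$, which matches \textsf{RAGE} up to logarithmic factors.

\section{A Lower Bound for Oracle-Efficient CPE-BL}\label{sec:lb}

This section constructs action sets with a public part, whose actions carry little information, and a small hidden part that the oracle almost never reveals. One hidden action might be optimal, so the learner must rule it out. The other hidden actions would make this cheap, so $\rho^*$ is small.

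\subsection{Instance Construction}

Assume $6\ln d\le h\le d$ and $d\le Q\le e^h$. This forces $d\ge17$. Let $k\ge0$ be the largest integer for which $n=4^k$ and $b=6(k+1)$ satisfy $nb\le h/2$. Put $G=\lfloor(d-2)/(nb)\rfloor$. Then $nb>h/16$, and so
\begin{equation}\label{eq:sizes}
b=O(\ln d),\qquad G=\Theta(d/h),\qquad Gn^2=\Omega(dh/\ln^2d).
\end{equation}
We write an action as two flag bits followed by $s\in\{0,1\}^{d-2}$. The vector $s$ contains $G$ groups of $n$ blocks $s_{gi}\in\{0,1\}^b$, and possibly some leftover coordinates.

\medskip\noindent\textbf{Blocks.}
A block has six coordinates at each level $j=0,\dots,k$. The weight vector $a\in\R^b$ equals $2^{-j}$ on three of them and $-2^{-j}$ on the other three. Let
\[
p=\tfrac12\operatorname{sign}(a),\qquad\bar z=a^\top p\in[3,6),\qquad\cZ=\{y\in\{0,1\}^b:a^\top y=0,\ \|y\|_1\le3\}.
\]
On $\{0,1\}^b$, the function $a^\top y$ takes its extreme values $\pm\bar z$ only at $\frac12\one\pm p$. A nonzero member of $\cZ$ is supported on one level or two adjacent levels, so $|\cZ|=O(b)$. For $t\in[-1,1]^n$, let $s(g,t)$ have blocks $\frac12\one+t_ip$ in group $g$ and vanish elsewhere.

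\medskip\noindent\textbf{Public actions.}
Draw every block of $s$ independently and uniformly from $\cZ$, and set the leftover coordinates to zero. By Carath\'eodory's theorem, some distribution $\lambda_1$ on at most $d^2$ of the resulting vectors $(0,1,s)$ has the same second-moment matrix as this random vector. The public set $\cX_0$ consists of:
\begin{enumerate}
\item[(P1)] the action $e_1=(1,0,0)$;
\item[(P2)] $(0,0,s)$ and $(0,1,s)$ for all $s$ supported on one group $g$ with $\sum_i(a^\top s_{gi})^2\le52^2q$;
\item[(P3)] $(0,1,s)$ for every standard basis vector $s$, and the support of $\lambda_1$.
\end{enumerate}
This set spans $\R^d$, and every public action satisfies
\begin{equation}\label{eq:weak}
\sum_{g,i}(a^\top s_{gi})^2\le52^2q.
\end{equation}

\noindent\textbf{Hidden actions.}
Let $r_1,\dots,r_n$ be the rows of a Hadamard matrix, and let $\odot$ denote the entrywise product. For $g\in[G]$ and $u\in\{\pm1\}^n$, obtain $\cX_{g,u}$ from $\cX_0$ by adding
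\[
x^\dagger=(0,0,s(g,u))\qquad\text{and}\qquad(0,1,s(g',\pm u\odot r_j))\quad\text{for }g'\in[G],\ j\in[n].
\]
There are $2Gn+1\le d$ such actions. Hence $|\cX_{g,u}|\le d^32^{nb}\le e^h$. The oracle breaks ties in favor of public actions, in an order that does not depend on $(g,u)$.

\medskip\noindent\textbf{Parameters.}
Fix $\Delta>0$ and let $\theta=(\Delta,-d\Delta,0)$. Then $e_1$ is optimal. Every other action has gap $\Delta$ if its second flag is $0$, and $(d+1)\Delta$ otherwise. Obtain $\theta_{g,u}$ from $\theta$ by putting $\Delta u_ia/n$ on block $(g,i)$ for each $i$. Under $\theta_{g,u}$, the unique optimum is $x^\dagger$, with value $\bar z\Delta$. In both cases all gaps are at most $B=2d\Delta$. Let $\mathcal F$ consist of all instances $(\cX_{g,u},\theta)$ and $(\cX_{g,u},\theta_{g,u})$, with $N(0,1)$ noise.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:lb}
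There is an absolute constant $c>0$ with the following property. Let $6\ln d\le h\le d$, $d\le Q\le e^h$, $\Delta>0$ and $0<\delta\le1/32$. For every algorithm that is $\delta$-correct on $\mathcal F$, some instance in $\mathcal F$ with $\Delta_{\min}=\Delta$ forces it, with probability at least $1/2$, to make more than $Q$ oracle calls or take more than
\[
T^*=c\,\frac{dh}{q\ln^2d}\cdot\frac{\ln(1/\delta)}{\Delta^2}
\]
samples. On this instance,
\[
T^*=\Omega\Bigg(\max\Bigg\{\frac{\kappa d}{\Delta_{\min}^2\ln^2d},\ \frac{\Gamma\rho^*}{\ln^5d}\Bigg\}\ln\frac1\delta\Bigg).
\]
\end{theorem}

The proof uses two properties of the construction.

\begin{lemma}\label{lem:hide}
Fix $w\in\R^d$ and $g\in[G]$, and draw $u$ uniformly. With probability at least $1-dQ^{-4}$, the oracles of $\cX_{g,u}$ and $\cX_0$ give the same answer to $w$.
\end{lemma}

\begin{lemma}\label{lem:rho}
Every instance $(\cX_{g,u},\theta)$ has $\rho^*=O\big((qd/h+h\ln^2d)/\Delta^2\big)$.
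\end{lemma}

\noindent\textbf{Discussion on the optimality.}
Replacing $Q$ by a fixed power of $Q$ changes $\kappa$ and $\Gamma$ by constant factors. On the hard instances $R=O(\ln d)$, and the term $dR$ is negligible for small $\Delta$. Thus, for $q\le\ln(1/\delta)\le Q^{O(1)}$, the two bounds of Theorem~\ref{thm:ub} are tight in the worst case up to factors $O(\ln^2d)$ and $O(\ln^6d)$, respectively. For polynomial $Q$, allowing all larger $\delta\le1/32$ costs one more factor $\ln d$.

The worst-case price of using polynomially many oracle calls is therefore $\min\{d,h^2\}$, up to polylogarithmic factors. For fixed $0<\epsilon<1$, even $\exp(d^{1-\epsilon})$ calls leave a loss of $\Omega(d^\epsilon/\ln^4d)$. No complexity assumption is needed. The lower bound does not apply to algorithms that exploit an explicit description of a particular family.

\section{Future Work}

Three questions remain. The first is to close the polylogarithmic gap between the two theorems. The second is to decide whether explicit families, such as spanning trees or matchings, admit instance-optimal algorithms in polynomial time. The third is to obtain Lemma~\ref{lem:design} with a practical number of oracle calls.

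\appendix
\section*{Appendix}

\section{Known Results Used in the Analysis}

\begin{proposition}[\citealp{KW}]\label{prop:kw}
If a finite set $D$ spans a space of dimension $k$, some $\mu\in\triangle(D)$, called G-optimal, satisfies $xx^\top\preceq kM(\mu)$ for all $x\in D$.
\end{proposition}

\begin{proposition}\label{prop:oracle}
For $\cX\subseteq\{0,1\}^d$ spanning $\R^d$, each of the following takes $\mathrm{poly}(d)$ oracle calls and operations:
\begin{enumerate}
\item[(i)] finding $d$ actions such that every action is a linear combination of them with coefficients in $[-2,2]$ \citep{AK};
\item[(ii)] maximizing over $\cX$ a ratio of affine functions whose denominator is positive on $\cX$ \citep{Radzik};
\item[(iii)] producing each successive action in decreasing order of a linear objective \citep{Lawler}.
\end{enumerate}
\end{proposition}
The procedure in (iii) optimizes with some coordinates fixed. The oracle does this when those coordinates receive large positive or negative weights.

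\begin{proposition}[\citealp{BSS}]\label{prop:bss}
Given a distribution $\lambda$ as a list, one can find in polynomial time weights $\lambda'\ge0$ on at most $4(d+1)$ of its points, with $\sum_x\lambda'(x)\le9$ and $\sum_x\lambda'(x)xx^\top\succeq M(\lambda)$.
\end{proposition}
This is their sparsification theorem applied to the vectors $\sqrt{\lambda(x)}\,(x,1)$. The last coordinate controls the total weight.

\begin{proposition}\label{prop:gauss}
Let $K\subset\R^d$ be finite, $\xi\sim N(0,\Sigma)$ and $Z=\max_{v\in K}|v^\top\xi|$.
\begin{enumerate}
\item[(i)] For $1<s\le s'$, we have $\|Z\|_{L^{s'}}\le\sqrt{(s'-1)/(s-1)}\,\|Z\|_{L^s}$ (Gaussian hypercontractivity; \citealp[Section~3.2]{LT}).
\item[(ii)] Suppose a random vector $e$ satisfies $\E\exp(v^\top e)\le\exp(\|v\|_\Sigma^2/2)$ for all $v\in\R^d$. For $\beta\le1/2$, with probability at least $1-\beta$,
\[
\max_{v\in K}|v^\top e|=O\Big(\E Z+\max_{v\in K}\|v\|_\Sigma\sqrt{\ln(1/\beta)}\Big)
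\]
(Talagrand's comparison theorem; \citealp[Theorem~4.1]{Liaw}).
\end{enumerate}
\end{proposition}

We also use two elementary facts. A median of means of $O((1+\sigma^2/t^2)\ln(2/\beta))$ draws with variance at most $\sigma^2$ has error at most $t$ with probability at least $1-\beta$. For independent standard normals $g,g'$,
\begin{equation}\label{eq:tail}
\Pr[g\ge\sqrt q]\ge\tfrac14\Pr[g^2+g'^2\ge2q]=\frac1{4Q}.
\end{equation}

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:design}}

We first establish two technical lemmas. \citet{Katz} proved convexity of their Gaussian-width objective for diagonal designs and conjectured it in general. Part (i) below handles our objective by reducing to the diagonal case.

\begin{lemma}\label{lem:objective}
Suppose $\phi_D\not\equiv0$ and $V,V'\succ0$.
\begin{enumerate}
\item[(i)] $f_D$ is convex and nonincreasing in the semidefinite order, $H_D\succeq0$, and $W_D(cV)=W_D(V)/c$ for $c>0$.
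\item[(ii)] $\tr(H_D(V)V')\ge qf_D(V)\,W_D(V)/W_D(V')$.
\item[(iii)] $\|\phi_D(\xi)\|_{L^4}\le Qf_D(V)$ for $\xi\sim N(0,V^{-1})$.
\item[(iv)] For any injection $i:D\to\{1,2,\dots\}$, we have $W_D(V)\le9\max_{x\in D}(q+\ln i(x))\|v_x\|_{V^{-1}}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose an invertible $P$ such that $P^\top VP$ and $P^\top V'P$ are both diagonal. Let $c_j(t)$ be the diagonal entries of $P^\top((1-t)V+tV')P$. They are positive and affine on $[0,1]$. For $g\sim N(0,I)$, put $\Psi(\sigma)=\E\,\phi_D(P(\sigma\odot g))$. This function is convex and even in each coordinate, so it is nondecreasing in each coordinate on $\R_+^d$. We have
\[
f_D((1-t)V+tV')=\Psi\big(c_1(t)^{-1/2},\dots,c_d(t)^{-1/2}\big).
\]
Each argument is convex in $t$, and is nonincreasing if $V\preceq V'$. This proves convexity and monotonicity. Differentiating the Gaussian density gives $\nabla f_D=-H_D/2$, so $H_D\succeq0$. The scaling identity is immediate.

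(ii) Since $f_D$ is homogeneous of degree $-q/2$, Euler's identity gives $\tr(H_D(V)V)=qf_D(V)$. For $c=W_D(V')/W_D(V)$ we have $f_D(cV')=f_D(V)$. Convexity then gives $\tr(H_D(V)(cV'-V))\ge0$, which is the claim.

(iii) Apply Proposition~\ref{prop:gauss}(i) with $s=q$ and $s'=4q$. Since $(4q-1)/(q-1)\le7$, the ratio of the two sides' moments is at most $7^{q/2}\le Q$.

(iv) Let $A^2$ be the maximum on the right and $Z=\max_{x\in D}|v_x^\top\xi|$. For $t\ge2$,
\[
\Pr[Z>tA]\le\sum_{i\ge1}2e^{-t^2(q+\ln i)/2}\le4e^{-qt^2/2}.
\]
Using $t\le e^{t^2/4}$ and $4/t\le t$, we obtain
$\E(Z/A)^q\le2^q+\int_2^\infty qte^{-qt^2/4}\,dt=2^q+2e^{-q}\le3^q$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $A\succeq0$, $\zeta\sim N(0,A)$ and $y=\mathsf{Oracle}(\zeta)$. With probability at least $1/(8Q)$, we have $\max_{x\in\cX}\|x\|_A^2\le5\kappa\|y\|_A^2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:tail} to a maximizer of $\|x\|_A$. With probability at least $1/(4Q)$, we get $y^\top\zeta\ge\sqrt q\max_x\|x\|_A$. By a union bound, except with probability $1/(8Q)$, every $x\in\cX$ satisfies $x^\top\zeta\le\|x\|_A\sqrt{2(h+q+\ln8)}$. When both events hold, the claim follows from $2(h+q+\ln8)/q\le5\kappa$.
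\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
By \eqref{eq:spanner}, every iterate satisfies $V_0\preceq V\preceq5d^2V_0$, and $\|x\|_{V^{-1}}^2\le4d^2$ for all $x\in\cX$. Fix an iteration and condition on its $V$. Write $f=f(V)$ and $H=H(V)$, and set
\[
J=\frac H{qf},\qquad\hat J=\frac{\hat H}{qf},\qquad\omega=\frac{W(V)}{\overline W},\qquad\tau=\frac1{400d^3},\qquad p_0=\Big(\frac\tau{6Qd^2}\Big)^4.
\]
Taking $\nu=\lambda_0$ shows that $\overline W\le\kappa W(V_0)\le5d^3W(V)$. Hence $\omega\ge1/(5d^3)=80\tau$.

\emph{Step 1: three events.} Let $y(\xi)$ be the maximizer in $\cA$ computed for $\xi$, and let $Y=y(\xi)^\top Jy(\xi)$. This variable takes finitely many values. Let $Y_0$ be the largest with $\Pr[Y\ge Y_0]\ge p_0$, so that $\Pr[Y>Y_0]<p_0$. For $C_1$ large enough, each of the following fails with probability at most $\beta/(4T)$:
\begin{enumerate}
\item[(E1)] $|x^\top(\hat J-J)x|\le\tau$ for all $x\in\cX$;
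\item[(E2)] $y_j^\top Jy_j\ge Y_0$ for some $j$;
\item[(E3)] $\max_{x\in\cX}x^\top\hat Jx\le5\kappa\max_j(y_j')^\top\hat Jy_j'$.
\end{enumerate}
For (E1), Lemma~\ref{lem:objective}(iii) and H\"older's inequality show that each entry of $\phi(\xi)(gg^\top-I)$, where $g=V^{1/2}\xi$, has standard deviation at most $3Qf$. Thus $N$ draws estimate every entry of its mean $V^{1/2}HV^{1/2}$ within $\tau f/(4d^3)$. The Frobenius error is at most $\tau f/(4d^2)$, and projection does not increase it because $H\succeq0$. Now use $\|x\|^2_{V^{-1}}\le4d^2$. Event (E2) fails with probability at most $e^{-p_0N}$. By Lemma~\ref{lem:random}, (E3) fails with probability at most $e^{-N/(8Q)}$. Assume that all three hold.

\emph{Step 2: the chosen action has a large derivative.} Put
\[
\chi=x_t^\top Jx_t,\qquad D=\{x\in\cA:x^\top Jx\le\chi+2\tau\}.
\]
By (E1) and the choice of $x_t$, the set $D$ contains $\hat x$ and every $y_j$. By (E2), $\chi+2\tau\ge Y_0$. So for a fresh $\xi$, we have $y(\xi)\in D$, and hence $\phi_D(\xi)=\phi(\xi)$, except with probability at most $p_0$. Since $0\le\phi_D\le\phi$, H\"older's inequality gives
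\[
\|\phi-\phi_D\|_{L^2}\le Qfp_0^{1/4}=\frac{\tau f}{6d^2}.
\]
It follows that $f_D(V)\ge f/2$ and $W_D(V)\ge W(V)/2$. For $x\in\cX$, the variable $(x^\top\xi)^2-\|x\|^2_{V^{-1}}$ has $L^2$ norm at most $4\sqrt2d^2\le6d^2$. Therefore
\begin{equation}\label{eq:HD}
|x^\top(H-H_D(V))x|\le\tau f\qquad\text{for all }x\in\cX.
\end{equation}
By (E1) and (E3), $\max_{x\in\cX}x^\top Jx\le5\kappa(\chi+\tau)+\tau$. Let $V'=M(\mu)+M(\nu)/\kappa$ with $\mu\in\triangle(D)$ and $\nu\in\triangle_+$. Then
\[
\tr(JV')\le(\chi+2\tau)+(5\chi+6\tau).
\]
Lemma~\ref{lem:objective}(ii) for $D$, together with \eqref{eq:HD}, gives
\[
\frac{W(V)}{4W_D(V')}\le\frac{\tr(H_D(V)V')}{qf}\le\tr(JV')+2\tau\le6\chi+10\tau.
\]
The infimum of $W_D(V')$ over $\mu,\nu$ is at most $\overline W$. Hence $\omega/4\le6\chi+10\tau$. Since $10\tau\le\omega/8$, we conclude that $\chi\ge\omega/48$.

\emph{Step 3: progress in one step.} Let $V_s=V+sx_tx_t^\top$ and $\psi(s)=-\ln W(V_s)$ for $s\ge0$. Then $\psi'(0)=\chi$. Up to an additive constant,
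\[
\ln f(V_s)=\tfrac12\ln\det V_s+\ln\int\phi(\xi)\,e^{-\xi^\top V\xi/2-s(x_t^\top\xi)^2/2}\,d\xi.
\]
The first term is concave in $s$. The second derivative of the second term is one quarter of the variance of $(x_t^\top\xi)^2$ under the density proportional to the integrand. With $\xi\sim N(0,V_s^{-1})$, Cauchy--Schwarz and Lemma~\ref{lem:objective}(iii) bound it by
\[
\frac{\E[\phi(\xi)(x_t^\top\xi)^4]}{4f(V_s)}\le\frac{Q\sqrt{105}\,(4d^2)^2}4\le41Qd^4.
\]
Since $\psi=-(2/q)\ln f$ and $q\ge2$, we have $\psi''\ge-41Qd^4$. The choice of $T$ now gives
\[
\psi(1/T)-\psi(0)\ge\frac\omega{48T}-\frac{41Qd^4}{2T^2}\ge\frac\omega{50T}.
\]
Consequently $1/W(V_{1/T})\ge1/W(V)+1/(50T\overline W)$.

\emph{Step 4: conclusion.} With probability at least $1-3\beta/4$, this holds in all $T$ iterations, and the final matrix has $W(V)\le50\overline W$. Since $M(\lambda)=V/2$, we get $W(M(\lambda))\le100\overline W$. By Lemma~\ref{lem:objective}(iii), $\hat f/f(M(\lambda))\in[2/3,4/3]$ except with probability $\beta/4$. In that case $W(M(\lambda))\le\hat W\le2W(M(\lambda))$.
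\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
We encode each action by a short run of perceptron updates \citep{Novikoff}. Fix $\rho>\rho^*$, and choose $M=M(\nu)\succ0$ with $\|x-x^*\|_{M^{-1}}^2\le\rho\Delta(x)^2$ for all $x$. Let $u_j$ be the $j$-th column of $M^{1/2}$. Since the actions are Boolean, $\|u_j\|_2^2=M_{jj}\le1$.

For an action with $\Delta(x)\le t$, put $z=M^{-1/2}(x-x^*)$. Then $\|z\|_2^2\le\rho t^2$, and $u_j^\top z=x_j-x_j^*$ is an integer. Start from $w=0$. While some $j$ has $|u_j^\top(z-w)|\ge1/2$, add $\pm u_j/2$ to $w$, with the sign of $u_j^\top(z-w)$. Each update lowers $\|z-w\|_2^2$ by at least $1/4$, so there are at most $4\rho t^2$ updates. At the end, rounding the numbers $u_j^\top w$ recovers $x-x^*$. Thus the sequence of updates determines $x$, and there are at most $(2d+1)^{4\rho t^2}$ such sequences.

If $x$ has gap $\Delta_{\min}$, then some $j$ satisfies $1=|u_j^\top z|\le\sqrt\rho\,\Delta_{\min}$. Letting $\rho\downarrow\rho^*$ proves both claims.
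\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

\subsubsection*{Technical lemmas for Theorem~\ref{thm:ub}}

Let $\overline W_r$ be the benchmark of Lemma~\ref{lem:design} in phase $r$. Note that $\cA_r\subseteq\cA_{r-1}$, because $|S_r|>Q$ implies $\cA_{r-1}=\cX$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, every call to \textsf{GreedyDesign} satisfies Lemma~\ref{lem:design}, and every phase $r$ that is reached satisfies
\begin{equation}\label{eq:inv}
x^*\in S_r,\qquad|\hat\Delta_r(x)-\Delta(x)|\le\tfrac12(\eps_r+\Delta(x))\quad\text{for all }x\in\cA_{r-1}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the past and on a successful design in phase $r$. Write $M=M(\lambda)$ and $e=\hat\theta_{r+1}-\theta$. The Gram matrix of the pulls dominates $n_rM$. Hence $\E\exp(v^\top e)\le\exp(\|v\|_{M^{-1}}^2/(2n_r))$ for all $v$.

For $\xi\sim N(0,M^{-1})$, Jensen's inequality gives $(\E\max_x|v_x^\top\xi|)^2\le W(M)$. By \eqref{eq:tail}, each $x\in\cA_r$ also satisfies
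\[
W(M)\ge q(2Q)^{-2/q}\|v_x\|^2_{M^{-1}}\ge q\|v_x\|^2_{M^{-1}}/15.
\]
By Proposition~\ref{prop:gauss}(ii), for $C_2$ large enough,
\begin{equation}\label{eq:acc}
\max_{x\in\cA_r}|v_x^\top e|\le1/24
\end{equation}
except with probability $\delta_r$. As $\sum_r2\delta_r\le\delta$, we may assume that all designs succeed and that \eqref{eq:acc} always holds.

We prove \eqref{eq:inv} by induction. It holds for $r=0$ because all gaps are at most $B$. Suppose it holds for $r$. Then $x^*\in\cA_r$, and \eqref{eq:acc} gives $|(x-\hat x_r)^\top e|\le(\eps_r+\Delta(x))/16$ on $\cA_r$. Applying this to $x$ and to $x^*$ yields
\[
|(x-x^*)^\top e|\le\tfrac14(\eps_{r+1}+\Delta(x))\qquad\text{for all }x\in\cA_r.
\]
Therefore $0\le\hat\Delta_{r+1}(x^*)=(\hat x_{r+1}-x^*)^\top e-\Delta(\hat x_{r+1})\le\eps_{r+1}/4$, so $x^*\in S_{r+1}$. The identity
$\hat\Delta_{r+1}(x)-\Delta(x)=\hat\Delta_{r+1}(x^*)+(x^*-x)^\top e$
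completes the induction.
\end{proof}

\begin{lemma}\label{lem:bench}
If \eqref{eq:inv} holds in a sampling phase $r$, then, with $k_r=\min\{d,|\cA_r|\}$,
\[
\overline W_r=O\Big(\min\Big\{\frac{k_r(q+\ln|\cA_r|)}{\eps_r^2},\ q\Gamma\rho^*\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Fix $D$ with $\hat x_r\in D\subseteq\cA_r$ and $|D|\ge2$; a singleton contributes zero. Let $\mu$ be G-optimal on $D$, let $\nu\in\triangle_+$ attain $\rho^*$ within a factor $2$, and put $V=M(\mu)+M(\nu)/\kappa$.

From \eqref{eq:inv} we get $\Delta(\hat x_r)\le\eps_r$ and $\eps_r+\hat\Delta_r(x)\ge(\eps_r+\Delta(x))/2$. For $x\in D$, the triangle inequality bounds $\|x-\hat x_r\|_{V^{-1}}$ by both $2\sqrt{k_r}$ and $\sqrt{2\kappa\rho^*}(\Delta(x)+\eps_r)$. Hence
\begin{equation}\label{eq:two}
\|v_x\|^2_{V^{-1}}\le\min\Big\{\frac{16k_r}{(\eps_r+\Delta(x))^2},\ 8\kappa\rho^*\Big\}.
\end{equation}
Apply Lemma~\ref{lem:objective}(iv), with $i(x)$ the rank of $x$ in $D$ by increasing gap. The first bound in \eqref{eq:two} gives the first claim. The second gives $W_D(V)=O((q+h)\kappa\rho^*)=O(q\kappa^2\rho^*)$.

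Finally, Lemma~\ref{lem:count} gives $\ln i(x)\le4\rho^*\Delta(x)^2\ln(2d+1)$. Use the second bound in \eqref{eq:two} for the term $q$, and the first for the term $\ln i(x)$:
\[
(q+\ln i(x))\|v_x\|^2_{V^{-1}}\le8(q+h)\rho^*+64d\rho^*\ln(2d+1)=O\big((q+d\ln d)\rho^*\big).\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:ub}}

\begin{proof}
Work on the event of Lemma~\ref{lem:event}. By \eqref{eq:inv}, every $x\in S_r$ has $\Delta(x)\le2\eps_r$. Thus phase $r$ samples only if $\Delta_{\min}\le2\eps_r$, that is, only if $r+1\le R$. The algorithm therefore stops, and it returns $x^*$ because $x^*\in S_r$. Phase $r$ takes at most $9n_r+4(d+1)$ samples, where $n_r=O(\overline W_r\ell/q)$. The rounding terms sum to $O(dR)$.

\emph{The gap-dependent bound.} If $|S_r|>Q$, then $\Delta_{Q+1}\le2\eps_r$, and Lemma~\ref{lem:bench} gives $n_r=O(\kappa d\ell/\eps_r^2)$. These terms sum geometrically to $O(\kappa d\ell/\Delta_{Q+1}^2)$. If $2\le|S_r|\le Q$, then $n_r=O(k_r\ell/\eps_r^2)$ and
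\[
k_r\le2\,|\{2\le i\le d:\Delta_i\le2\eps_r\}|.
\]
Exchanging the sums over $r$ and $i$ bounds these phases by $O(\ell\sum_{i=2}^d\Delta_i^{-2})$.

\emph{The bound in terms of $\rho^*$.} Number the sampling phases backwards by $j=0,1,\dots$. The phase numbered $j$ has $\eps_r\ge2^{j-1}\Delta_{\min}$. Lemma~\ref{lem:bench}, together with $\rho^*\ge\Delta_{\min}^{-2}$ and $\kappa\le2\Gamma$, gives
\[
n_r=O\big(\ell\,\Gamma\rho^*\min\{1,d\,4^{-j}\}\big).
\]
Summing over $j$ gives $O(\ell\,\Gamma\rho^*\ln d)$.

\emph{Computation.} Maximizing $|v_x^\top\xi|$ requires either a scan of at most $Q$ actions or two applications of Proposition~\ref{prop:oracle}(ii). Each phase does this $O(TN)$ times and makes $TN$ further oracle calls. By Propositions~\ref{prop:oracle} and~\ref{prop:bss}, the remaining steps also take $Q^{O(1)}\ell$ operations per phase.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:hide} and~\ref{lem:rho}}

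Both proofs use the following properties of a single block.

\begin{lemma}\label{lem:block}
(i) For every $t\in[-1,1]$, there is a random $y\in\{0,1\}^b$ with $\E y=\frac12\one+tp$ that always satisfies $|a^\top y|\le18|t|+2^{-k}$.

(ii) If $w,y\in\R^b$ and $a^\top y=0$, then $|w^\top y|\le5\|y\|_1\max_{z\in\cZ}|w^\top z|$.
\end{lemma}

\begin{proof}
(i) If $|t|\ge1/3$, mix the two points $\frac12\one\pm p$ and use $\bar z\le18|t|$.

Otherwise, for $j=-1,0,\dots,k$, round $3t(2^{j+1}-1)$ to an adjacent integer $Y_j$ at random and without bias. In particular, $Y_{-1}=0$. For $j\ge0$, the integer $U_j=Y_j-2Y_{j-1}$ has mean $3t$ and satisfies $|U_j-3t|<3$. Hence $|U_j|\le3$.

At level $j$, let $y$ agree with $\frac12\one+p$ on a uniformly random set of $3+U_j$ coordinates and disagree on the others. Each coordinate agrees with probability $(1+t)/2$, which gives the required mean. Since $a^\top\one=0$, the weighted sum telescopes:
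\[
a^\top y=\sum_{j=0}^k2^{-j}U_j=2^{-k}Y_k.
\]
Its absolute value is at most $6|t|+2^{-k}$.

(ii) Let $A=\max_{z\in\cZ}|w^\top z|$. Let $w_j$ be the entry of $w$ at one fixed positive coordinate of level $j$. The set $\cZ$ contains every pair of opposite-sign coordinates at the same level. So at level $j$, the entries at negative coordinates are within $A$ of $-w_j$, and those at positive coordinates are within $2A$ of $w_j$.

The set $\cZ$ also contains each triple made of a positive coordinate at level $j$ and two negative coordinates at level $j+1$. Hence $|w_j-2w_{j+1}|\le3A$. By induction, $|w_j-2^{-j}w_0|\le3A$. Thus $\|w-w_0a\|_\infty\le5A$, and the claim follows from $w^\top y=(w-w_0a)^\top y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $K=\{t\in[-1,1]^n:\|t\|_2\le\sqrt{8q}\}$. For $t\in K$ and a group $g'$, apply Lemma~\ref{lem:block}(i) to each block. The resulting Boolean vector $s$ has mean $s(g',t)$ and satisfies
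\[
\Big(\sum_i(a^\top s_{g'i})^2\Big)^{1/2}\le18\sqrt{8q}+2^{-k}\sqrt n\le52\sqrt q.
\]
Hence $(0,\sigma,s(g',t))\in\operatorname{conv}\cX_0$ for both $\sigma\in\{0,1\}$.

Each hidden action has the form $(0,\sigma,s(g',u'))$, where $u'$ is uniform on $\{\pm1\}^n$. Put $c_i=w_{g'i}^\top p$. This action can strictly beat all public actions only if $c^\top u'>\max_{t\in K}c^\top t$.

We split $c$ as in \citet{MS}. The support function of an intersection of two convex bodies with a common interior point is the infimal convolution of their support functions. So for some decomposition $c=c'+c''$,
\[
\max_{t\in K}c^\top t=\|c'\|_1+\sqrt{8q}\,\|c''\|_2.
\]
The event in question thus implies $(c'')^\top u'>\sqrt{8q}\|c''\|_2$. By Hoeffding's inequality, it has probability at most $e^{-4q}=Q^{-4}$. A union bound over the at most $d$ hidden actions finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
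Let $\lambda_2$ be uniform on the $2Gn$ hidden actions whose second flag is $1$. Let $\lambda$ be the equal mixture of five distributions: $\lambda_1$, $\lambda_2$, a G-optimal design on $\cX_{g,u}$, and the point masses at $e_1$ and $x^\dagger$. Put $M=M(\lambda)$. Then $\|e_1\|^2_{M^{-1}}\le5$, $\|x^\dagger\|^2_{M^{-1}}\le5$, and $\|x\|^2_{M^{-1}}\le5d$ for every action. So $x^\dagger$ and the actions with gap $(d+1)\Delta$ contribute $O(\Delta^{-2})$ to $\rho^*$.

It remains to bound $\|x\|_{M^{-1}}=\max\{w^\top x:\|w\|_M\le1\}$ for $x=(0,0,s)$ in (P2). Fix $w$ with $\|w\|_M\le1$, and let $A_{g'i}=\max_{z\in\cZ}|w_{g'i}^\top z|$.

Since $0\in\cZ$, the variance of $w_{g'i}^\top z$ for uniform $z\in\cZ$ is at least $A_{g'i}^2/(2|\cZ|)$. The distribution $\lambda_1$ has the second moments of independent blocks, so
\[
\sum_{g',i}A_{g'i}^2\le2|\cZ|\,\|w\|^2_{M(\lambda_1)}\le10|\cZ|=O(b).
\]
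Averaging over the two signs and using the orthogonality of the Hadamard matrix gives
\[
\sum_{g',i}(w_{g'i}^\top p)^2\le G\,\|w\|^2_{M(\lambda_2)}\le5G.
\]
Let $s$ be supported on group $g'$. Write $s_{g'i}=z_ip/\bar z+y_i$ with $z_i=a^\top s_{g'i}$. Then $a^\top y_i=0$, $\|y_i\|_1\le2b$ and $\|z\|_2\le52\sqrt q$. By Lemma~\ref{lem:block}(ii) and Cauchy--Schwarz,
\[
|w^\top x|\le\frac{\|z\|_2\sqrt{5G}}{\bar z}+10b\sum_iA_{g'i}=O\big(\sqrt{qG}+\sqrt{nb^3}\big).
\]
Therefore $\rho^*\Delta^2=O(qG+nb^3)$. The claim follows from \eqref{eq:sizes} and $nb\le h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
Suppose that on every instance $(\cX_{g,u},\theta)$, with probability more than $1/2$, the algorithm makes at most $Q$ calls and takes at most $T^*$ samples. Consider a reference run on $(\cX_0,\theta)$, cut off just before it exceeds either budget. Its law $P_0$ does not depend on $(g,u)$.

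For its pulls $x_t$, put $m_t=(\theta_{g,u}-\theta)^\top x_t$. All these pulls are public. By \eqref{eq:weak}, averaging over uniform $(g,u)$ gives
\[
\E_{g,u}\sum_tm_t^2\le\frac{52^2q\Delta^2T^*}{Gn^2}=:\frac I{16}.
\]
Let $\mathsf{Bad}_{g,u}$ be the event that $\sum_tm_t^2>I$, or that the oracle of $\cX_{g,u}$ would answer some query of the run differently. By Markov's inequality and Lemma~\ref{lem:hide},
\[
\E_{g,u}P_0(\mathsf{Bad}_{g,u})\le\frac1{16}+Q\cdot dQ^{-4}\le\frac5{64}.
\]
Fix $(g,u)$ with $P_0(\mathsf{Bad}_{g,u})\le5/64$. Let $E$ be the event that the run stops within both budgets, returns $e_1$, and lies outside $\mathsf{Bad}_{g,u}$. With shared randomness, the reference run agrees with the run on $(\cX_{g,u},\theta)$ until an oracle answer differs. Hence
\[
P_0(E)\ge\tfrac12-\delta-\tfrac5{64}\ge\tfrac14.
\]

Let $P_1$ be the law of the run on $(\cX_{g,u},\theta_{g,u})$. There $e_1$ is a wrong answer, so $P_1(E)\le\delta$. On $E$ the two oracles agree, and the likelihood ratio of $P_1$ to $P_0$ is
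\[
\Lambda=\exp\Big(\sum_tm_t\eta_t-\tfrac12\sum_tm_t^2\Big),
\]
where $\eta_t$ is the noise in the reference run. The exponential martingale $\exp(-\sum_tm_t\eta_t-\frac12\sum_tm_t^2)$ has mean one at the bounded stopping time. Since $\sum_tm_t^2\le I$ on $E$, this gives $\E_0[\one_E\Lambda^{-1}]\le e^I$. By Cauchy--Schwarz,
\[
\tfrac1{16}\le P_0(E)^2\le\E_0[\one_E\Lambda]\;\E_0[\one_E\Lambda^{-1}]\le\delta e^I.
\]
Thus $I\ge\ln(1/(16\delta))\ge\frac15\ln(1/\delta)$. On the other hand, \eqref{eq:sizes} gives $I=O(c\ln(1/\delta))$. This is a contradiction when $c$ is small enough, which proves the first assertion.

Since $q\le h\le d$, we have $\kappa\le2h/q$ and $\Gamma\le\min\{4h^2/q^2,\ 2d\ln d/q\}$. The first inequality gives the bound on $T^*$ in terms of $\Delta_{\min}$. By Lemma~\ref{lem:rho} and the second,
\[
\frac{T^*}{\rho^*\ln(1/\delta)}=\Omega\Big(\min\Big\{\frac{h^2}{q^2\ln^2d},\ \frac d{q\ln^4d}\Big\}\Big)=\Omega\Big(\frac\Gamma{\ln^5d}\Big).\qedhere
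\]
\end{proof}

\end{document}
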